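\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bN}{{\bf N}}

\begin{document}

\title{Stable vector Euclidean random matrices with ideal-gas correlations:
a sharp threshold at high density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Euclidean random matrix theory describes the stable phase of a glass by placing
the oscillation centers as in an ideal gas. We determine, at high density $\rho$,
how many correlation functions of the ideal gas a stable system can have. The
spring matrix is assumed to be isotropic, rapidly decaying and invertible almost
everywhere, with positive bare dispersion relations and a negative eigenvalue at
some distance. The Gaussian model of Ciliberti {\em et al.} is an example. It is
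proved that i) there are stationary ergodic ensembles with no unstable mode whose
correlation functions are exactly ideal up to order $(\kappa-o(1))\rho$,
ii) ideal correlations up to order $(\kappa+o(1))\rho$ force an instability,
iii) the constant $\kappa$ is the infimum of an explicit functional over unstable
density profiles, iv) the stable ensembles obey two-sided Debye bounds, and their
resolvent at nonreal rescaled energy differs from the ideal-gas one by an amount
exponentially small in $\rho$.
\end{abstract}

\maketitle

\section{Introduction}

The Brillouin and Boson peaks seen in inelastic scattering from glasses are
commonly attributed to harmonic vibrations around a frozen, disordered structure.
A theory of these vibrations has to use two facts about the structure. Its
low-order correlation functions resemble those of a liquid, and it is
mechanically stable. The first fact is easy to put into a calculation. The second
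is a condition on all the particles at once, and it is not clear how much of it
the correlation functions record.

Euclidean random matrix theory~\cite{mpz} takes the correlation functions
$g^{(j)}$ as its input. Ciliberti, Grigera, Mart\'{\i}n-Mayor, Parisi and
Verrocchio~\cite{source} extended it to vector displacements. They set
$g^{(j)}\equiv1$, and proposed to restore the structure through $g^{(2)}$ alone
(the superposition approximation). For a Gaussian model, both a resummation of the
$1/\rho$ expansion and the numerical method of moments gave them a stable phase at
high density, with a Debye spectrum, and an unstable phase at low density.

Later work corrected the low-frequency damping predicted by this
resummation~\cite{ganter,grigera,vogel}. The stable phase raises a separate
difficulty. In the vector model some spring constants are negative, so with
independent positions rare regions are unstable at every density. The resulting
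spectral tails are expected to round the transition~\cite{parisi}. The ensembles
studied in Ref.~\cite{baumgaertel} avoid the problem by having only positive
springs.

Here we keep the springs and ask how far the assumption $g^{(j)}\equiv1$ can be
pushed in a system that is truly stable. Under the hypotheses of section~II, it
can hold exactly for all $j$ up to $(\kappa-o(1))\rho$, and not up to
$(\kappa+o(1))\rho$. Equivalently, a description that fixes $k$ ideal correlation
functions has a critical density $\rho_c(k)\sim k/\kappa$ as $k\to\infty$.

The closest earlier results belong to probability theory. Baddeley and
Silverman~\cite{baddeley} built a non-Poisson process with $g^{(2)}\equiv1$ from
independent cells with bounded occupation. The realization of prescribed
correlation functions is studied in Ref.~\cite{kls}. Benjamini, Gurel-Gurevich and
Peled~\cite{bgp} asked which events, percolation among them, are decided by
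$k$-wise independence. Their duality between matching moments and polynomial
inequalities, also used in Ref.~\cite{pyy}, is our starting point. We know of no
earlier result of this kind for mechanical stability. Independent cells do not
give the sharp constant, because the fluctuations of adjacent cells add up. We
therefore suppress fluctuations in overlapping windows, by a signed version of the
resampling idea of Moser and Tardos~\cite{mt}.

The paper is organized as follows. Section~II defines the model and states the
theorem. Section~III proves it, first on the unstable side and then on the stable
side. Section~IV applies it to the Gaussian model and to the spectra.
Conclusions are drawn in section~V.

\section{The vector model with correlated positions}

Particles with quenched positions $x_i\in\R^3$ have displacements $u_i\in\R^3$.
The dynamical matrix is defined by
\begin{equation}
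\langle u,Mu\rangle=\frac12\sum_{i,j}(u_i-u_j)\cdot f(x_i-x_j)(u_i-u_j).
\end{equation}
The spring matrix $f$ is real and symmetric, and $f(Ox)=Of(x)O^T$ for every
orthogonal $O$. Its Fourier transform at the origin is then a multiple of the
identity, and we treat $\hat f(0)$ as a number. The letters $c,C$ denote positive
constants that may change from line to line and never depend on $\rho$. We assume:
\begin{enumerate}
\item[(H1)] $f$ is $C^1$ and $\|f(x)\|+\|\nabla f(x)\|\le C(1+|x|)^{-7}$.
\item[(H2)] The bare dispersion relations are positive:
$\hat f(0)-\hat f(p)\ge c\min(|p|^2,1)$.
\item[(H3)] $f(x)$ is invertible for almost every $x$, and
$f_-\equiv-\min_{x,\,|e|=1}e\cdot f(x)e>0$.
\end{enumerate}

We call a point process {\em $k$-uniform} at density $\rho$ if
$g^{(1)}=\dots=g^{(k)}\equiv1$, that is, if
\begin{equation}
\E\sum_{i_1,\dots,i_j\ {\rm distinct}}\phi(x_{i_1},\dots,x_{i_j})=\rho^j\int\phi
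\label{uniform}
\end{equation}
for all $j\le k$ and all integrable $\phi$. The ideal gas (the Poisson process) is
$k$-uniform for every $k$. A linear combination of constants and of such sums with
$j\le k$ is a {\em polynomial of degree at most $k$} in the configuration. A
process is {\em stable} if, almost surely, $\langle u,Mu\rangle\ge0$ for every $u$
that moves finitely many particles. By (H1) and the case $j=1$ of
Eq.~(\ref{uniform}), the sums defining $\langle u,Mu\rangle$ converge absolutely.

At high density a local fluctuation is described by a {\em profile}: a bounded
measurable function $n\ge0$, equal to $1$ outside a bounded set. For a bounded
field $u$ with bounded support, put $\Delta u=u(x)-u(y)$ and
\begin{equation}
Q_n(u)=\frac12\iint n(x)n(y)\,\Delta u\cdot f(x-y)\Delta u\;dx\,dy .
\end{equation}
The profile is unstable if $Q_n(u)<0$ for some $u$. Its {\em cost} is
$\int h(n)\,dx$, where
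\begin{equation}
h(n)=\begin{cases}2(\sqrt n-1)^2,&0\le n\le4,\\ n-2,&n\ge4.\end{cases}
\label{h}
\end{equation}
The threshold constant is
\begin{equation}
\kappa=\inf\Big\{\int h(n)\,dx:\ n\ \hbox{is an unstable profile}\Big\}.
\label{kappa}
\end{equation}

\begin{theorem}
Assume (H1)--(H3). Then $0<\kappa\le\hat f(0)/f_-$. For each $0<\epsilon<\kappa$
and all sufficiently large $\rho$ the following statements hold.
\begin{enumerate}
\item[(a)] No $k$-uniform process of density $\rho$ with
$k\ge(\kappa+\epsilon)\rho$ is stable.
\item[(b)] There is a stationary, ergodic, stable process of density $\rho$ which
is $k$-uniform with $k=\lfloor(\kappa-\epsilon)\rho\rfloor$.
\item[(c)] For this process $0\le M\le C\rho$. When $M$ is restricted to a cube
whose side tends to infinity, the number of modes per unit volume with frequency
below $\omega$ is eventually between $c\,\omega^3\rho^{-3/2}$ and
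$C\omega^3\rho^{-3/2}$, for each $0<\omega\le c\sqrt\rho$. The constants depend
only on $f$ and $\epsilon$.
\end{enumerate}
Moreover, at every density a stable $k$-uniform process satisfies
\begin{equation}
k\le2+\rho\hat f(0)/f_- .
\label{explicit}
\end{equation}
\end{theorem}

Let $\rho_c(k)$ be the infimum of the densities at which a stable $k$-uniform
process exists. Eq.~(\ref{explicit}) shows that it diverges with $k$, and then (a)
and (b) give
\begin{equation}
\lim_{k\to\infty}\rho_c(k)/k=1/\kappa .
\label{rhoc}
\end{equation}

The function $h$ differs from the entropy $n\log n-n+1$, which measures how rare a
profile is in the ideal gas. It measures the order of correlation that makes the
profile unavoidable. We shall use the following elementary properties. The
function $h$ is convex and uniformly continuous, and it vanishes only at $1$. It
satisfies $h'\le1$, $|nh'(n)|\le n+1$ and $n\le h(n)+2$, and $h\ge1/2$ on
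$[0,1/4]$. In particular, if $\int_Bh(n)\le\kappa$, then
\begin{equation}
\int_Bn\le2|B|+\kappa,\qquad |\{x\in B:\ n(x)<1/4\}|\le2\kappa .
\label{mass}
\end{equation}

\section{Analytical results: the stability threshold}

\subsection{$\rho<\rho_c$: the instability is forced}

We begin with Eq.~(\ref{explicit}), for $k\ge3$. Choose $x_*$ and a unit vector
$e$ with $e\cdot f(x_*)e=-f_-$. Stability requires
$e\cdot M_{ii}e=\sum_{l\ne i}e\cdot f(x_i-x_l)e\ge0$. Sum this over all distinct
$i,j_1,\dots,j_{k-2}$ such that $x_i$ lies in a small ball $A$ around $0$ and the
other points lie in a small ball $A'$ around $x_*$. The index $l$ is either one of
the $j$'s or a new one. By Eq.~(\ref{uniform}) the expectation is
\[
\rho^{k-1}|A||A'|^{k-2}\,\big[-(k-2)f_-+\rho\hat f(0)+o(1)\big]
\]
as the balls shrink. This proves Eq.~(\ref{explicit}).

The same geometry bounds $\kappa$. Add to $n=1$ a mass slightly larger than
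$\hat f(0)/f_-$, concentrated near $x_*$, so that $e\cdot(f*n)(0)e<0$. The field
equal to $e$ on a tiny ball around $0$ then has $Q_n<0$. Since $h'\le1$, we get
$\kappa\le\hat f(0)/f_-$.

To prove (a), take a profile $n$ of cost less than $\kappa+\epsilon/4$ and a field
$u$ with $Q_n(u)<0$. We produce $n_1=\min(n,4)$ with the square of a polynomial,
and $n_2=n-n_1$ by selecting particles one at a time. Set
\[
a=\sqrt{n_1}-1,\qquad\lambda=\rho\int a^2,\qquad
d=\lceil\lambda+\epsilon\rho/4\rceil,\qquad j=\Big\lfloor\rho\int n_2\Big\rfloor .
\]
Since $h(n)=2a^2+n_2$, we have $j+2d+2\le k$ for large $\rho$. For a configuration
$X$ define
\[
\Psi(X)=e^{-\rho\int(a+a^2/2)}\prod_{x\in X}(1+a(x)).
\]
Then $\Psi^2$ is the density of the Poisson process of intensity $\rho n_1$ with
respect to the one of intensity $\rho$.

We use two standard facts about the $L^2$ space of the latter
process~\cite{lp,last}. First, the Wiener--It\^o expansion $\Psi=\sum_r\Psi_r$
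consists of orthogonal polynomials of degree $r$, with
$\|\Psi_r\|^2=e^{-\lambda}\lambda^r/r!$. Second, multiplication by the number
$N_B$ of points in a ball $B$ is the constant $\rho|B|$ plus a creation, an
annihilation and a number operator. On the $r$-th chaos their norms are at most
$\sqrt{(r+1)\rho|B|}$, $\sqrt{r\rho|B|}$ and $r$. Take $B$ to contain the supports
of $n-1$ and $u$, and put $P=\sum_{r\le d}\Psi_r$. It follows that
\begin{equation}
\|(\rho+N_B)(\Psi-P)\|\le C\sum_{r>d}(\rho+r)\|\Psi_r\|\le Ce^{-c\rho},\qquad
\|(\rho+N_B)\Psi\|\le C\rho .
\label{trunc}
\end{equation}

Write $H(X)=\langle u,Mu\rangle$ with $u_i=u(x_i)$, and
$\bar n_2=n_2/\int n_2$. Consider
\[
\Theta(X)=H(X)\sum_{y_1,\dots,y_j\in X\ {\rm distinct}}
\bar n_2(y_1)\cdots\bar n_2(y_j)\,P(X\setminus\{y_1,\dots,y_j\})^2 ,
\]
which means $HP^2$ if $j=0$. This is a polynomial of degree at most $j+2d+2$, and
it is nonnegative on stable configurations. Its mean in a $k$-uniform process
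equals its Poisson mean. By the Mecke formula~\cite{lp} that mean is
$\rho^j\,\E[P(X)^2H(X\cup Y)]$, where $Y$ consists of $j$ independent points with
density $\bar n_2$.

If $P$ is replaced by $\Psi$, the last expectation becomes
$\rho^2[Q_n(u)+o(1)]$. Given $X\cap B$, the conditional mean of $|H(X\cup Y)|$ is
at most $C(\rho+N_B)^2$. By Eq.~(\ref{trunc}) and the Cauchy--Schwarz inequality,
the replacement therefore changes the expectation by $o(1)$. Hence $\E\Theta<0$
for large $\rho$, which proves (a).

\subsection{A local criterion for stability}

We now show that a configuration is stable if every region of a fixed size costs
less than $\kappa$ by a fixed amount. The spectrum has no gap, so all errors must
be measured against an elastic energy. Let
\[
w(x)=(1+|x|)^{-6},\qquad
D_n(u)=\frac12\iint n(x)n(y)\,w(x-y)|\Delta u|^2\,dx\,dy ,
\]
and let $D^R_n$ be the same integral restricted to $|x-y|\le R$. Because
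$\int|x|^2w<\infty$, (H2) gives $Q_1\ge cD_1$. By (H1), $\|f(x)\|\le Cw(x)/R$ for
$|x|\ge R$.

\begin{lemma}\label{margin}
We have $\kappa>0$. For every $\kappa'<\kappa$ there is $\theta>0$ such that
$Q_n\ge\theta D_n$ for all profiles of cost at most $\kappa'$.
\end{lemma}

\begin{proof}
For a ball $B$ write $V_B=\iint_{B\times B}n(x)n(y)|\Delta u|^2$.

{\em Step 1: control away from a bounded number of balls.} Let $n$ have cost at
most $\kappa+1$. Tile space with cubes of side $s_0<1/2$. Call a cube regular if
the mean of $n$ on it is within $s_0$ of $1$. By Jensen's inequality every
irregular cube has a cost bounded below, so there are at most $J=J(s_0)$ of them.

Assign each regular cube to itself, and each irregular cube to a nearest regular
one. Let $\tau$ be a measurable map that sends the normalized Lebesgue measure of
each cube to the normalized measure $n\,dx$ of the assigned cube. Put
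$v=u\circ\tau$. A prime will denote the part of a double integral with both points
in regular cubes, and a double prime the rest. By (H1),
\[
|Q_n'(u)-Q_1'(v)|\le Cs_0D_1'(v),\qquad D_n'(u)\le CD_1'(v),
\]
with $C$ independent of $s_0$. Fix $s_0$ small and use $Q_1\ge cD_1$. We obtain
\[
Q_n(u)\ge cD_n'(u)-|Q_n''(u)|-|Q_1''(v)| .
\]
A profile of sufficiently small cost has no irregular cube, so $\kappa>0$.

In general, let $V$ be the sum of $V_B$ over the balls of a large radius $R$
centered at the irregular cubes. The map $\tau$ moves points by a bounded
distance, and it sends Lebesgue measure to a measure bounded by $Cn\,dx$.
Separating near and far pairs gives $|Q_n''(u)|+|Q_1''(v)|\le CV+CD_n/R$. Next,
replace each point of an irregular cube by a point of the assigned cube and use the
triangle inequality. Since the masses of the cubes are bounded, this gives
$D_n''\le CD_n'+CV$. These constants do not depend on $R$. For a large fixed $R$
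we conclude that
\begin{equation}
cD_n\le Q_n+CV .
\label{garding}
\end{equation}

{\em Step 2: control inside a ball.} Now let the cost be at most $\kappa'$, and
write $Q=Q_n(u)\ge0$ and $D=D_n(u)$. We use the stability of nearby profiles.
Define
\[
\phi(x,\xi)=\int n(z)\,(\xi-u(z))\cdot f(x-z)(\xi-u(z))\,dz,\qquad
q(x)=\phi(x,u(x)),\qquad K(x,y)=\Delta u\cdot f(x-y)\Delta u .
\]
Multiply $n$ by $1-t$ on a ball $B'$. The cost stays below $\kappa$ if $t>0$ is
smaller than a constant depending on the radius. Hence
$Q-t\int_{B'}nq+\frac12t^2\iint_{B'\times B'}n\,n\,K\ge0$, so that
\begin{equation}
\int_{B'}nq\le Q/t+CtD .
\label{remove}
\end{equation}

Next fix $b=(\kappa-\kappa')/3$. Add masses $b$ on tiny balls around two points
$x\ne y$, and set the field equal to $\xi$ and $u(y)$ on these balls. The cost
stays below $\kappa$. Shrinking the balls gives
\[
Q+b\,\phi(x,\xi)+b\,q(y)+b^2(\xi-u(y))\cdot f(x-y)(\xi-u(y))\ge0 .
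\]
Adding only the first mass gives $Q+b\,\phi(x,\xi)\ge0$. Both expressions are
nonnegative quadratic functions of $\xi$, with Hessians bounded by
Eq.~(\ref{mass}). The squared gradient of such a function is at most a constant
times its value. Subtracting the two gradients at $\xi=u(x)$ yields
\[
|f(x-y)\Delta u|^2\le C\,[\,2Q+2b\,q(x)+b\,q(y)+b^2K(x,y)\,].
\]
Integrate against $n(x)n(y)$ over $B_1\times B_2$, for concentric balls of radii
$R_1<R_2$. The integral of $K$ is at most $\int_{B_1}nq+CD/(R_2-R_1)$. By
Eq.~(\ref{remove}),
\begin{equation}
\iint_{B_1\times B_1}n(x)n(y)|f(x-y)\Delta u|^2\le
C_{R_2}(Q/t+tD)+\frac{CD}{R_2-R_1}.
\label{force}
\end{equation}

Given a ball $B$ of radius $R$, take $B_1\supset B$ of fixed radius and of volume
at least $2\kappa+3$. By (H3), $\|f^{-1}\|\le C$ on the ball of radius $2R_1$
around $0$, except on a set of volume at most $1$. Thus, for any $x,y\in B$, the
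points $z\in B_1$ with $n(z)\ge1/4$ and $\|f(x-z)^{-1}\|,\|f(y-z)^{-1}\|\le C$
fill a volume at least $1$. Passing from $x$ to $y$ through these points bounds
$V_B$ by a constant times the left side of Eq.~(\ref{force}).

Choose $R_2$ large and then $t$ small. For every $\delta>0$ we obtain
$V_B\le C_\delta Q+\delta D$. With Eq.~(\ref{garding}) this proves the lemma.
\end{proof}

Divide space into {\em cells} of side $s$, where $1/s$ is an integer, and put
$m=\rho s^3$. If cell $a$ contains $N_a$ particles, the coarse-grained density on
it is $n=N_a/m$. For an integer $\ell$, the {\em windows} are the overlapping
cubes $\ell z+[0,2\ell)^3$, $z\in\Z^3$. Every axis-parallel cube of side at most
$\ell$ lies in a window. Given $0<\kappa'<\kappa$, call a window $W$ {\em good} if
$\int_Wh(n)\le\kappa'$, and {\em bad} otherwise.

\begin{lemma}\label{local}
There are $s$ and $\ell$, depending only on $f$ and $\kappa'$, such that every
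configuration whose windows are all good is stable and satisfies the bounds in
(c). The positions within the cells are arbitrary.
\end{lemma}

\begin{proof}
{\em Step 1: comparison with a lattice.} Fix an integer $r_0$ with
$r_0^3\ge2\kappa+1$, and take $\ell\ge r_0$. Tile space with cubes $z$ of side
$r_0$. By Eq.~(\ref{mass}) their masses $\int_zn$ lie between $1/4$ and $C$. If
$u_z$ is the $n$-weighted mean of $u$ on $z$, then
\begin{equation}
cD_n\le\sum_z\int_zn|u-u_z|^2+\sum_{z,z'\ {\rm neighbors}}|u_z-u_{z'}|^2
\le CD_n^{3r_0}.
\label{lattice}
\end{equation}
The second inequality is Jensen's. For the first, join each pair of cubes by a
shortest lattice path, chosen covariantly under translations. Then use the
Cauchy--Schwarz inequality and $\int|x|^2w<\infty$. The constants are independent
of $s$ and $\ell$.

Take $\theta$ from Lemma~\ref{margin}. Let $Q^\circ_n$ be the form with spring
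matrix $(f-\frac12\theta w)1_{|x|\le R}$, so that
\[
Q_n=Q_n^\circ+\tfrac12\theta D_n^R+O(D_n/R).
\]
Fix $R\ge3r_0$ large. Lemma~\ref{margin} then gives $Q^\circ\ge0$ for all profiles
of cost at most $\kappa'$. For our coarse-grained density, Eq.~(\ref{lattice})
gives $Q_n\ge Q_n^\circ+3\theta'D_n$, with $\theta'>0$ independent of $s$ and
$\ell$.

Split each occupied cell into $N_a$ parts of equal volume, one for each particle.
Let the field $u$ equal $u_i$ on the part belonging to particle $i$, and $0$ on
empty cells. Each part has mass $1/\rho$, so (H1) gives
\[
|\rho^{-2}\langle u,Mu\rangle-Q_n(u)|\le CsD_n(u).
\]
Fix $s$ with $Cs\le\theta'$. It remains to show that
$Q_n^\circ\ge-\theta'D_n$ for large $\ell$.

{\em Step 2: separating the defects.} Let $\delta>0$ be small. Replace $n$ by $1$
on the cells where $|n-1|\le\delta$, and on those farther than $R$ from the
support of $u$. This does not increase any cost. It changes $Q^\circ_n$ by at most
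$C\delta D_n$, and it increases $D^R_n$ by at most a factor $4$. Fix $\delta$ with
$C\delta\le\theta'/2$. Finitely many cells with $n\ne1$ remain. Each window
contains at most $J$ of them, where $J$ is independent of $\ell$.

Let $A=10^p$, with $p$ a large integer. Surround each remaining cell by a cube of
half-side $10R$. Whenever the $A$-fold dilates of two cubes meet, replace the pair
by the $3A$-fold dilate of the larger one. A cube formed from $j$ original cubes
has half-side at most $10R(3A)^{j-1}$. Take $\ell\ge20R(3A)^{2J}$. No cube is ever
formed from more than $J$ original ones, since the first such cube would come from
at most $2J$ and would fit in a window.

We end with cubes $B_\gamma$ that cover the defects and have disjoint $A$-fold
dilates. Each lies in a window. Hence the profile $n_\gamma$, equal to $n$ on
$B_\gamma$ and to $1$ elsewhere, has cost at most $\kappa'$.

{\em Step 3: cutting the field.} Between $B_\gamma$ and its $A$-fold dilate lie
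$p$ disjoint cubic shells, each with outer side ten times its inner side. Choose
the shell $S_\gamma$ whose internal pairs contribute least to $D_n^R$. The chosen
shells together contribute at most $D_n^R/p$.

Let $r$ be the inner half-side of $S_\gamma$, and $\bar u_\gamma$ the mean of $u$
on $S_\gamma$. Let $\chi_\gamma$ be a cutoff with Lipschitz constant $C/r$, equal
to $1$ on the concentric cube of half-side $3r$ and to $0$ outside that of
half-side $6r$. Put $u_\gamma=\chi_\gamma(u-\bar u_\gamma)$ and
$u_0=u-\sum_\gamma u_\gamma$. The integrand of
\begin{equation}
Q_n^\circ(u)-Q_1^\circ(u_0)-\sum_\gamma Q^\circ_{n_\gamma}(u_\gamma)
\label{cut}
\end{equation}
vanishes unless both points lie in one chosen shell. There $n=1$, and we can use
the Poincar\'e inequality
\[
\int_{S_\gamma}|u-\bar u_\gamma|^2\le
Cr^2\iint_{S_\gamma\times S_\gamma,\ |x-y|\le1}|\Delta u|^2 .
\]
(For a box, cut each segment into $O(r)$ equal pieces. The shell is a union of six
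overlapping boxes.) Thus the absolute value of (\ref{cut}) is at most $CD_n^R/p$.
The subtracted terms in (\ref{cut}) are nonnegative, so a large $p$ gives the
required bound.

We have proved $\theta'D_n\le\rho^{-2}\langle u,Mu\rangle\le CD_n$, while
$\sum_i|u_i|^2=\rho\int n|u|^2$. Consider a cube made of the tiles $z$. By
Eq.~(\ref{lattice}) and the min-max principle, the ordered eigenvalues of $M/\rho$
in this cube are within constant factors of those of the direct sum of an identity
and three copies of the Dirichlet Laplacian of $\Z^3$. Other cubes are handled by
inclusion. This gives the bounds in (c).
\end{proof}

\subsection{The fluctuations detected by a polynomial}

Let $\pi(N)=e^{-m}m^N/N!$. The next lemma is a restricted range inequality in the
sense of Mhaskar and Saff~\cite{ms}, for a weight on the integers. The two
branches of $h$ reflect the saturation of zeros known for discrete orthogonal
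polynomials~\cite{rakhmanov}. For the weight $\pi^2$ these are the generalized
Charlier polynomials~\cite{vaf}, and the change of regime at degree $2m$
corresponds to the Gross--Witten transition~\cite{gw}. We give a direct proof.

\begin{lemma}\label{range}
For all $A,\delta>0$ there is $\gamma>0$ with the following property for large
$m$. If $q$ is a real polynomial of degree at most $j\le Am$, and $F=q\pi$
satisfies $\sum_NF(N)^2=1$, then
\[
|F(N)|\le e^{-\gamma(m+N)}\qquad\hbox{whenever}\qquad m\,h(N/m)\ge j+\delta m .
\]
\end{lemma}

\begin{proof}
Expanding $q$ in falling factorials gives $\sum_NF(N)z^N=p(z)e^{mz}$ with
$\deg p\le j$. The function $p(z)e^{m/z}$ has the same modulus on $|z|=1$, and its
Laurent series has no power above $j$. Its mean square on $|z|=e^t$, $t>0$, is
therefore at most $e^{2tj}$. On this circle $|e^{m(z-1/z)}|\le e^{2m\sinh t}$.
Hence
\begin{equation}
\sum_NF(N)^2e^{2tN}\le e^{2tj+4m\sinh t}.
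\label{circle}
\end{equation}
If $j>(2-\delta/2)m$, the hypothesis gives $h(N/m)>2$. This forces $N>4m$, and so
$N\ge j+2m+\delta m$. Eq.~(\ref{circle}) with a small fixed $t$ proves the claim
in this case.

Suppose now that $j\le(2-\delta/2)m$. Let $\pi'$ be the Poisson law of mean
$\mu=2m$, and put $r(N)=q(N/2)$. Norms will be taken in $L^2(\pi')$. Since
$\pi'(2N)=\pi(N)^24^N/\binom{2N}N$,
\begin{equation}
F(N)^2\le r(2N)^2\pi'(2N)\le(2N+1)F(N)^2 .
\label{double}
\end{equation}
By Eq.~(\ref{circle}) and Jensen's inequality, $\sum_NNF(N)^2\le Cm$. Thus the
restriction $r_e$ of $r$ to the even integers satisfies $\|r_e\|^2\le Cm$.

The odd integers cannot carry much more. Let $\partial r(N)=r(N+1)-r(N)$. It maps
the $i$-th orthonormal Charlier polynomial to $\sqrt{i/\mu}$ times the preceding
one. The symmetric operator $Y=2+\partial+\partial^*$ acts by
$Yr(N)=r(N+1)+(N/\mu)r(N-1)$, so it exchanges even and odd integers. Also
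$\|(Y-2)r\|\le2\beta\|r\|$, where $\beta=\sqrt{(j+1)/\mu}\le1-c$. Therefore
\[
2(1-\beta)\|r\|^2\le\langle r,Yr\rangle=2\langle r_e,Yr\rangle\le8\|r_e\|\,\|r\|,
\]
and $\|r\|^2\le Cm$.

Let $Z(t)=\sum_Nr(N)^2\pi'(N)e^{tN}$. For the Poisson law of mean $\mu_t=\mu e^t$,
\[
\E[Nr^2]=\mu_t\,\E[(r+\partial r)^2],\qquad
\mu_t\,\E[(\partial r)^2]\le j\,\E[r^2].
\]
For small $|t|$ it follows that
$(\sqrt{\mu_t}-\sqrt j)^2\le Z'(t)/Z(t)\le(\sqrt{\mu_t}+\sqrt j)^2$. Put
$N_\pm=(\sqrt m\pm\sqrt{j/2})^2$. Integrating in $t$ and using
Eq.~(\ref{double}), we obtain for small $t>0$
\[
F(N)^2\le Cm\,\exp[\,\mp2t(N-N_\pm)+Cmt^2\,].
\]
The interval $[N_-,N_+]\subset[0,4m]$ is exactly the set where $m\,h(N/m)\le j$.
By uniform continuity of $h$, the hypothesis puts $N$ at distance at least
$c(m+N)$ from it. A small fixed $t$ completes the proof.
\end{proof}

From now on $k=\lfloor(\kappa-\epsilon)\rho\rfloor$ and
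$\kappa'=\kappa-\epsilon/2$, and $s,\ell$ are given by Lemma~\ref{local}. A window
has a fixed number $\nu$ of cells. We write $\bN$ for its vector of occupation
numbers and $\pi(\bN)=\prod_a\pi(N_a)$. The next lemma moves the weight of each
bad vector to the good ones without changing $k$ moments.

\begin{lemma}\label{sweep}
For large $\rho$ there are real numbers $b(\bN,\bN')$, vanishing unless $\bN$ is
good and $\bN'$ is bad, such that
\begin{equation}
\sum_{\bN}\pi(\bN)\,b(\bN,\bN')P(\bN)=\pi(\bN')P(\bN')
\label{balance}
\end{equation}
for every bad $\bN'$ and every polynomial $P$ of total degree at most $k$.
Moreover $\eta\equiv\sup_{\bN}\sum_{\bN'}|b(\bN,\bN')|\to0$ as $\rho\to\infty$.
\end{lemma}

\begin{proof}
Orthonormalize $\pi,N\pi,N^2\pi,\dots$ in $\ell^2$, obtaining $F_0,F_1,\dots$. The
function $P\pi$ is a combination of the products $\prod_aF_{j_a}(N_a)$ with
$\sum_aj_a\le k$. Each coefficient is at most
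$\|P\pi\|_{\ell^2}\le\|P\pi\|_{\ell^1}$ in absolute value. Thus
\[
|P(\bN')|\pi(\bN')\le\alpha(\bN')\|P\pi\|_{\ell^1},\qquad
\alpha(\bN')=\sum_{\sum j_a\le k}\ \prod_a|F_{j_a}(N'_a)| .
\]
A bad vector satisfies $\sum_am\,h(N'_a/m)>\kappa'\rho\ge k+\nu\delta m$, where
$\delta=\epsilon/(2\nu s^3)$. In each product, therefore, at least one factor
satisfies the hypothesis of Lemma~\ref{range}. That lemma and $|F_j|\le1$ also
give $\|F_j\|_{\ell^1}\le Cm$ for $j\le k$. Consequently
\[
\sum_{\bN'\ {\rm bad}}\alpha(\bN')\le\nu\,(k+1)^\nu(Cm)^\nu e^{-\gamma m}\to0 .
\]
Once this sum is below $1/2$, we have
$|P(\bN')|\pi(\bN')\le2\alpha(\bN')\sum_{\rm good}|P|\pi$. By the Hahn--Banach
theorem in $L^1(\pi)$ on the good vectors, Eq.~(\ref{balance}) has a solution with
$|b(\bN,\bN')|\le2\alpha(\bN')$.
\end{proof}

\subsection{$\rho>\rho_c$: the stable ensemble}

Repairing one window may spoil those that overlap it, and the weights $b$ may be
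negative. We repeat the repairs and prove positivity by a polymer expansion. The
relation between local constraints and polymer gases is that of Ref.~\cite{ss}.

Let ${\cal W}$ be the finite set of windows contained in a large cube. Call a
polynomial in the occupation numbers {\em admissible} if it has degree at most $k$
in the variables of each window separately. On bounded functions $\Phi$ of the
occupation numbers define $T_W=\chi_W+B_W$. Here $\chi_W$ multiplies by the
indicator that $W$ is good, and
\[
(B_W\Phi)(\bN_W,\bN_{W^c})=\sum_{\bN'}b(\bN_W,\bN')\,\Phi(\bN',\bN_{W^c}).
\]
By Eq.~(\ref{balance}), $\E_\pi[P\,T_W\Phi]=\E_\pi[P\,\Phi]$ for admissible $P$,
where $\E_\pi$ is the mean for independent Poisson occupations. Let $T$ be the
product of the $T_W$, $W\in{\cal W}$, in a fixed order, and put $\Phi_t=T^t1$.
Then
\begin{equation}
\E_\pi[P\,\Phi_t]=\E_\pi[P]\qquad\hbox{for all admissible }P .
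\label{moments}
\end{equation}

Label the factors of $T^t$ by {\em steps} $(W,l)$, where the level $l=1,\dots,t$
counts the copies of $T$ from the right. Expand $\Phi_t=\sum_Ia_I$, where $I$ is
the set of steps at which $B_W$ is chosen. We have $|a_I|\le\eta^{|I|}$. To
evaluate $a_I$ at a configuration, read the factors from left to right. Every step
requires its window to be currently good. A step in $I$ then replaces the contents
of that window by a bad vector.

Suppose that $a_I\ne0$ and $(W,l)\in I$ with $l\ge2$. The window $W$ must be good
again at the step $(W,l-1)$. Some step of $I$ strictly between these two therefore
has a window meeting $W$. Repeating the argument joins every element of $I$ to
level $1$ by a chain in $I$. Along the chain consecutive windows meet, and the
levels drop by at most one.

Call two windows {\em near} if some window meets both. Join two steps if their
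windows are near and their levels differ by at most one. The degrees of this graph
are bounded by an absolute constant. Hence it has at most $C^j$ connected sets of
size at most $j$ through a given vertex.

{\em Configurations with a bad window.} For any configuration, if $a_I\ne0$ then
the union of $I$ with all of level $1$ is connected. There are thus at most
$C^{j+|{\cal W}|}$ such sets $I$ of size $j$. For small $\eta$ the functions
$\Phi_t$ are therefore bounded uniformly in $t$. If the configuration has a bad
window, $I$ must contain a step of level $t$, so $|I|\ge t$. At such a
configuration $\Phi_t\to0$.

{\em Configurations with all windows good.} Divide $I$ into components according
to nearness of their windows, ignoring the levels. A window can be modified by at
most one component, and an unmodified window passes every test. Hence $a_I$ is the
product of the weights of the components. So $\Phi_t$ is the partition function of
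a gas of polymers $\Gamma$, two polymers being incompatible when they contain near
windows.

If $a_\Gamma\ne0$, the union of $\Gamma$ with its projection to level $1$ is
connected and has at most $2|\Gamma|$ elements. At most $C^j$ such polymers of
size $j$ involve a given window. Therefore
\[
\sum_{\Gamma'\ {\rm incompatible\ with}\ \Gamma}|a_{\Gamma'}|\,e^{|\Gamma'|}
\le C|\Gamma|\sum_{j\ge1}(Ce\eta)^j\le|\Gamma|
\]
when $\eta$ is below an absolute constant. The theorem of Koteck\'y and
Preiss~\cite{kp} states that a finite polymer gas obeying this inequality for
every $\Gamma$ has a nonzero partition function. It still applies when all weights
are multiplied by a number in $[0,1]$. The weights are real, so by continuity
$\Phi_t>0$.

Take a pointwise limit of $\Phi_t$ along a subsequence. By dominated convergence
it satisfies Eq.~(\ref{moments}). It is a probability density, supported on the
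configurations in which all windows of ${\cal W}$ are good.

{\em The thermodynamic limit.} The bound required on $\eta$ does not depend on
${\cal W}$, and the occupations in a good window are bounded. Let ${\cal W}$
increase and take a weak limit. This gives a law with all windows good and with
Poisson means for all admissible polynomials. Averaging over translations in
$\ell\Z^3$ and taking another limit makes the law invariant.

Let $P$ be a monomial of degree at most $k$. Its product with a distant translate
is admissible, so the two are uncorrelated. The spatial average of $P$ is then
almost surely equal to its Poisson mean. There are countably many monomials, so
almost every ergodic component has Poisson moments up to degree $k$ and only good
windows. Choose one such component.

Finally, place $N_a$ independent uniform points in each cell, and translate the
configuration by a uniform vector in $[0,\ell)^3$. The resulting process is
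stationary and ergodic. Before the translation, consider $j\le k$ locations, of
which $j_a$ lie in cell $a$. The $j$-point density at these locations is
\[
s^{-3j}\,\E\prod_aN_a(N_a-1)\cdots(N_a-j_a+1)=s^{-3j}m^j=\rho^j .
\]
The process is therefore $k$-uniform. Lemma~\ref{local} gives (b) and (c), and the
theorem is proved.

\section{Results for the Gaussian model and for the spectra}

\subsection{The Gaussian model}

Up to a constant factor, the model of Ref.~\cite{source} is
\[
\hat f_{\mu\nu}(p)=e^{-p^2/2\sigma_L^2}\,\frac{p_\mu p_\nu}{p^2}
+e^{-p^2/2\sigma_T^2}\Big(\delta_{\mu\nu}-\frac{p_\mu p_\nu}{p^2}\Big).
\]
The difference of the two Gaussians divided by $p^2$ is smooth. Thus $f$ is a
Schwartz function, and (H1) holds. Condition (H2) is immediate.

Let $F_L(r)$ and $F_T(r)$ be the inverse transforms of the two Gaussians, so that
$F_{L,T}\propto e^{-\sigma_{L,T}^2r^2/2}$. Then $f=F_T+\nabla\nabla\varphi$, where
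$\nabla^2\varphi=F_L-F_T$. The radial and tangential eigenvalues of $f$ are
\[
f_\parallel=F_L+2U,\qquad f_\perp=F_T-U,\qquad
U(r)=r^{-3}\int_r^\infty(F_L-F_T)\,t^2dt .
\]
If $\sigma_T>\sigma_L$, then $f_\perp\sim-F_L/(\sigma_Lr)^2<0$ at large $r$. If
$\sigma_T<\sigma_L$, then $f_\parallel\sim-2F_T/(\sigma_Tr)^2<0$. Moreover $f$ is
real analytic and $f(0)$ is positive definite, so $\det f\ne0$ almost everywhere.
Hence (H3) holds. The theorem applies whenever the two bare sound velocities
differ, in particular for the choice $\sigma_T=2\sigma_L$ of Ref.~\cite{source}.

\subsection{The method of moments and the high-density expansion}

Let $M_\Lambda$ be the principal submatrix for the particles in a cube $\Lambda$.
For a momentum $p$ and a unit vector $e$, put $\psi_j=e\,\exp(ip\cdot x_j)$ and
\[
G(p,z)=\frac1{\rho|\Lambda|}\,\E\,\langle\psi,(z-M_\Lambda)^{-1}\psi\rangle
=\int\frac{\sigma(d\lambda)}{z-\lambda}.
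\]
For $e$ parallel or perpendicular to $p$, the probability measure $\sigma$ gives
the longitudinal or transverse dynamic structure factor, with $\lambda=\omega^2$.
Replacing the matrix element by one third of the trace gives the density of
states. The following statement covers all three quantities.

\begin{corollary}
Assume (H1)--(H3), and let $\rho$ be large. For the stable process in (b), the
moments of $\sigma$ up to order $k-1$ equal those of the ideal gas. Uniformly in
$\Lambda$ and $p$, and for ${\rm Im}\,z>0$,
\[
|G_{\rm stable}(p,z)-G_{\rm ideal}(p,z)|\le
\frac C{{\rm Im}\,z}\,e^{-c\min({\rm Im}\,z,\ \rho)} .
\]
\end{corollary}

\begin{proof}
Each factor of $M_\Lambda$ introduces at most one new particle. The $r$-th moment
is thus the mean of a polynomial of degree at most $r+1$, which proves the first
claim.

Let $P$ be the Chebyshev polynomial of degree $\lfloor(k-1)/2\rfloor$ for the
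interval $[0,C\rho]$ in (c). As a function of $\lambda$,
\[
\frac1{z-\lambda}-\frac{P(\lambda)^2}{P(z)^2(z-\lambda)}
\]
is a polynomial of degree less than $k$. The integral of $P^2$ is the same for the
two measures. It is at most $1$, because $|P|\le1$ on the spectrum of the stable
process. The difference of the resolvents is therefore at most
$2/(|P(z)|^2\,{\rm Im}\,z)$, and it is trivially at most $2/{\rm Im}\,z$. The
inequality $|\cosh j(\alpha+i\beta)|\ge\sinh j\alpha$ gives
$|P(z)|\ge\sinh[c\min({\rm Im}\,z,\rho)]$, and the bound follows.
\end{proof}

At $z=\rho\zeta$, with $\zeta$ fixed and nonreal, the two resolvents thus agree to
all orders in $1/\rho$. By Eq.~(\ref{explicit}), however, the ideal gas is not
stable at any density.

\section{Conclusions}

For spring matrices obeying (H1)--(H3), which include the Gaussian vector model
with unequal sound velocities, we have found the following at high density.
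\begin{enumerate}
\item A stable phase like that of Ref.~\cite{source} can be realized exactly, with
no unstable tail and with Debye bounds. It occurs in ensembles with
$g^{(2)}\equiv1$, for which the superposition approximation returns the equations
of that work unchanged.
\item Ideal correlations are compatible with stability up to order
$(\kappa+o(1))\rho$ and no further. The constant is given by Eqs.~(\ref{h})
and~(\ref{kappa}).
\item No argument that uses only the first $(\kappa-\epsilon)\rho$ correlation
functions of the ideal gas can decide stability. The same holds for the averaged
spectral moments of lower order, and for the coefficients of the $1/\rho$
expansion at nonreal rescaled energy. A stable and an unstable ensemble share all
these data.
\end{enumerate}

The threshold in Eq.~(\ref{rhoc}) is asymptotic in $k$. It does not locate the
crossover observed in Ref.~\cite{source} at densities of order one, and it does
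not determine the exponents fitted there. As in that work, the positions are not
required to balance the forces of a potential, and the ensembles constructed here
are not claimed to arise from a quench. It would be interesting to know whether a
similar threshold holds when the prescribed correlation functions are those of an
interacting liquid.

\end{document}
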